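\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Dob}{\mathsf{Dob}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\sgn}{sgn}

\title{The Exact Wasserstein Contraction Rate of a\\ Geodesic Random Walk on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Wasserstein contraction rate of the random walk on the Euclidean $d$-sphere that moves to a uniform point of a uniformly chosen great circle through its current state. The rate is an explicit one-dimensional integral, which increases strictly from $0.2885\ldots$ at $d=2$ to the limit $2/\pi$. This proves a conjecture of Schär and Stier and replaces their dimension-independent bound $7/8$ by the optimal one. We also compute the contraction rate of every power of the transition kernel, and the best dimension-independent rate for the Wasserstein distance of every finite order.
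\end{abstract}

\section{Introduction} \label{Sec:intro}

This paper is about a random walk on the unit sphere
\[
	\sph^d := \{x \in \R^{d+1} \mid \norm{x} = 1\}, \qquad d \geq 2,
\]
where $\norm{\cdot}$ is the Euclidean norm. At each step, the walk picks one of the great circles through its position uniformly at random and jumps to a uniformly distributed point of that circle. Schär and Stier \cite{SS} showed that it contracts the Wasserstein distance by a factor of at most $7/8$ in every dimension. They conjectured that the true factor is either constant or increasing in $d$.

We compute this factor. It equals
\begin{equation} \label{Eq:intro_rate}
	\frac{4\,\Gamma(\frac d2)}{\pi^{3/2}\,\Gamma(\frac{d-1}{2})} \int_0^1 \frac{(1-u^2)^{(d-1)/2}}{\sqrt{1+u^2}} \,\dd u
\end{equation}
and increases strictly to $2/\pi$ (Theorem \ref{Thm:main}). In fact, we find an optimal coupling, and its cost, for any two starting points and any number of steps (Theorem \ref{Thm:n_steps}). We also treat the great circle distance and Wasserstein distances of higher order (Theorem \ref{Thm:other}).

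To define the walk formally, let $\sph^{d-1}_x := \{z \in \sph^d \mid x^\top z = 0\}$ be the set of unit tangent vectors at $x \in \sph^d$. The great circle that leaves $x$ in the direction $z \in \sph^{d-1}_x$ is parametrized by
\[
	g_{x,z}(\omega) := \cos(\omega) x + \sin(\omega) z, \qquad 0 \leq \omega < 2\pi .
\]
With independent random variables $Z$, uniform on $\sph^{d-1}_x$, and $\Omega$, uniform on $[0,2\pi)$, the transition kernel $P = P_d$ of the walk is
\begin{equation} \label{Eq:GRW}
	P(x,A) := \mathbb{P}\big(g_{x,Z}(\Omega) \in A\big)
\end{equation}
for Borel sets $A \subseteq \sph^d$. It is reversible with respect to the uniform distribution $\nu$ on $\sph^d$.

Section \ref{Sec:motivation} explains where this kernel arises and what was known about it. Section \ref{Sec:BG} collects the definitions we need. The results are stated and proved in Section \ref{Sec:main}, and Section \ref{Sec:discussion} comments on them.

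\section{Motivation} \label{Sec:motivation}

Geodesic random walks are basic examples in which positive curvature leads to fast convergence. Mangoubi and Smith \cite{MS} proved mixing bounds without explicit dimension dependence for a walk with fixed step size on positively curved manifolds. The work closest to ours is that of Schär and Stier \cite[Theorem 4.1]{SS}, who bounded the contraction rate of \eqref{Eq:GRW} by
\begin{equation} \label{Eq:old_bound}
	\frac{1}{2\pi} \int_0^{2\pi} \sqrt{\cos^2(\omega) + \frac{\sin^2(\omega)}{d}} \,\dd\omega .
\end{equation}
Their proof transports $P(x,\cdot)$ to $P(y,\cdot)$ by the plane rotation taking $x$ to $y$. The bound \eqref{Eq:old_bound} is about $0.86$ at $d=2$, which gives the constant $7/8$, and it \emph{decreases} to $2/\pi$. They attributed this decrease to their method, and this led them to the conjecture mentioned above \cite[Section 5]{SS}. To our knowledge, \eqref{Eq:old_bound} has not been improved and the conjecture has remained open.

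The walk also occurs in two Markov chain Monte Carlo methods. \emph{Geodesic slice sampling on the sphere} \cite{GSSS} draws a random superlevel set of the target density and a random great circle through the current state, and then moves within their intersection. For a constant density the intersection is the whole circle, so the kernel is $P$. The total variation bounds for general targets in \cite{GSSS,Has} deteriorate with the dimension, even in this case.

\emph{Gibbsian polar slice sampling} \cite{GPSS} works on Euclidean space and updates the direction and the radius of its state in turn. For a rotationally invariant target, the direction follows the walk \eqref{Eq:GRW}. Rudolf and Schär \cite{RS} recently used this fact, together with the constant $7/8$, to prove dimension-independent spectral gaps for that sampler. It is thus natural to ask exactly how fast the walk contracts, in one step and in many.

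Our answer builds on several established ideas. Coupling by reflection goes back to Lindvall and Rogers \cite{LR}. Keeping the common part of two distributions in place and reflecting the rest is also standard, see \cite{HS,EM}. For slice sampling, optimality of a coupling has been certified by Kantorovich--Rubinstein duality in \cite{NRS}. Two observations make these tools yield exact answers for $P$. First, since $P(y,\cdot) = P(-y,\cdot)$, there are \emph{two} mirrors that exchange $P(x,\cdot)$ and $P(y,\cdot)$, and it is optimal to reflect each point in the nearer one. Second, the square of a coordinate of the walk evolves by independent random affine maps, a classical type of iterated random function \cite{DF}.

\section{Background on Wasserstein Contraction} \label{Sec:BG}

A \emph{coupling} of probability measures $\xi_1,\xi_2$ on $\sph^d$ is a pair of random variables $X \sim \xi_1$ and $Y \sim \xi_2$ on a common probability space. For $1 \leq p < \infty$, the Wasserstein distance of order $p$ is
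\[
	\W_p(\xi_1,\xi_2) := \inf \big(\E \norm{X-Y}^p\big)^{1/p},
\]
where the infimum runs over all couplings. It is attained, by compactness. For $p=1$, the Kantorovich--Rubinstein duality \cite[Chapter 5]{Vil} states that
\begin{equation} \label{Eq:KR}
	\W_1(\xi_1,\xi_2) = \sup \Big\{ \int F \,\dd\xi_1 - \int F \,\dd\xi_2 \;\Big|\; F \colon \sph^d \to \R \text{ is $1$-Lipschitz} \Big\} .
\end{equation}
The \emph{contraction rate}, or \emph{Dobrushin coefficient}, of order $p$ of a transition kernel $K$ is
\[
	\Dob_p(K) := \sup_{x \neq y} \frac{\W_p(K(x,\cdot),K(y,\cdot))}{\norm{x-y}} .
\]
We write $\Dob := \Dob_1$, which is the quantity studied in \cite{SS}. If the Euclidean distance is replaced throughout by the great circle distance
\[
	\theta(x,y) := \arccos(x^\top y) = 2 \arcsin(\norm{x-y}/2),
\]
we write $\W_p^\theta$ and $\Dob_p^\theta$. The duality \eqref{Eq:KR} holds for this metric too.

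For the kernel $P$ and any initial distribution $\mu$, one has $\W_1(\mu P^n,\nu) \leq \Dob(P)^n\, \W_1(\mu,\nu)$, see \cite[Theorem 20.3.4]{MCbook}. Moreover, if $K$ is $\nu$-reversible and $\Dob(K)<1$, then
\begin{equation} \label{Eq:gap}
	1 - \gap_\nu(K) := \norm{K}_{L^2_0(\nu) \to L^2_0(\nu)} \leq \Dob(K),
\end{equation}
where $L^2_0(\nu)$ consists of the square integrable functions of mean zero \cite[Proposition 30]{Oll}.

\section{Main Results} \label{Sec:main}

Let $U$ be the first coordinate of a uniform point on $\sph^{d-1}$, independent of $\Omega$, and put
\[
	C := \cos^2(\Omega), \qquad Q := U^2 .
\]
Then $\E\sqrt{C} = 2/\pi$, $\E C = 1/2$ and $\E C^2 = 3/8$. The variable $Q$ has the $\mathrm{Beta}(\frac12,\frac{d-1}{2})$ distribution, with mean $1/d$. Equivalently, $\sqrt{Q}$ has the density
\begin{equation} \label{Eq:density_U}
	\frac{2\,\Gamma(\frac d2)}{\sqrt{\pi}\,\Gamma(\frac{d-1}{2})} (1-u^2)^{(d-3)/2}, \qquad 0<u<1 .
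\end{equation}

\begin{theorem} \label{Thm:main}
	For every $d \geq 2$,
	\begin{equation} \label{Eq:rate}
		\Dob(P_d) = \frac{2}{\pi}\, \E\bigg( \frac{1-Q}{\sqrt{1+Q}} \bigg) .
	\end{equation}
	This number is strictly increasing in $d$ and tends to $2/\pi$.
\end{theorem}

By \eqref{Eq:density_U}, the right side of \eqref{Eq:rate} is the integral \eqref{Eq:intro_rate}. For example,
\[
	\Dob(P_2) = \frac{4}{\pi^2} \int_0^1 \sqrt{\frac{1-u^2}{1+u^2}} \,\dd u \approx 0.289,
	\qquad
	\Dob(P_3) = \frac{3\log(1+\sqrt2) - \sqrt2}{\pi} \approx 0.391 .
\]
Since $1 - \frac32 q \leq (1-q)/\sqrt{1+q} \leq 1-q$ on $[0,1]$, we obtain the following.

\begin{corollary} \label{Cor:dim_indep}
	For every $d \geq 2$,
	\[
		\frac{2}{\pi} \Big(1 - \frac{3}{2d}\Big) \leq \Dob(P_d) \leq \frac{2}{\pi} \Big(1 - \frac1d\Big) .
	\]
	In particular, the smallest rate bound that holds in all dimensions is $2/\pi$.
\end{corollary}

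Theorem \ref{Thm:main} is the one-step case of a result on all powers of $P$. Let $(C_j,Q_j)_{j \geq 1}$ be independent copies of $(C,Q)$ and define random affine maps of $[0,1]$ into itself by
\[
	\phi_j(s) := C_j \big(s + (1-s) Q_j\big), \qquad S_n := \phi_n \circ \dots \circ \phi_1 ,
\]
with $S_0$ the identity. Put
\[
	\Pi_n := \prod_{j=1}^n C_j, \qquad M_n := \prod_{j=1}^n C_j (1-Q_j), \qquad D_n := 2 S_n(1/2) .
\]
The slope of $S_n$ is $M_n$, so
\begin{equation} \label{Eq:affine}
	2 S_n\Big(\frac{1+t}{2}\Big) = D_n + M_n t, \qquad -1 \leq t \leq 1 .
\end{equation}
Taking $t=-1$ shows that $0 < M_n \leq D_n$ almost surely.

\begin{theorem} \label{Thm:n_steps}
	Let $d \geq 2$ and $n \geq 1$.
	\begin{enumerate}[(a)]
		\item For all $x,y \in \sph^d$, with $\alpha := \theta(x,y)$,
		\[
			\W_1\big(P_d^n(x,\cdot), P_d^n(y,\cdot)\big) = \E\Big( \sqrt{D_n + M_n \sin\alpha} - \sqrt{D_n - M_n \sin\alpha} \Big) .
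		\]
		\item The contraction rate of $P_d^n$ is
		\[
			\Dob(P_d^n) = \E\big( M_n / \sqrt{D_n} \big) .
		\]
		It is strictly increasing in $d$ and tends to $(2/\pi)^n$ as $d \to \infty$.
		\item With $\Delta_{n,d} := (1-1/d)^n\, \E \min\{\sqrt{\Pi_n}, \sqrt{d}\,\Pi_n\}$, one has
		\begin{equation} \label{Eq:two_sided}
			\tfrac13 \Delta_{n,d} \leq \Dob(P_d^n) \leq 4 \Delta_{n,d} .
		\end{equation}
		Moreover, with the supremum taken over all initial distributions,
		\begin{equation} \label{Eq:stationarity}
			\tfrac12 \Dob(P_d^n) \leq \sup_\mu \W_1(\mu P_d^n, \nu) \leq \sqrt2\, \Dob(P_d^n) .
		\end{equation}
	\end{enumerate}
\end{theorem}

Part (c) gives the worst-case distance to stationarity up to absolute constants, simultaneously in $n$ and $d$. Our last result concerns the other distances of Section \ref{Sec:BG}.

\begin{theorem} \label{Thm:other}
	Let $d \geq 2$.
	\begin{enumerate}[(a)]
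		\item For the great circle distance,
		\[
			\Dob_1^\theta(P_d) = \frac{2}{\pi}\, \E\bigg( (1-U^2) \frac{\arctan U}{U} \bigg) .
		\]
		This number is also strictly increasing in $d$, with limit $2/\pi$.
		\item Let $1 \leq p < \infty$ and $c_p := (\E |\cos\Omega|^p)^{1/p} < 1$. Then
		\[
			\max\{\Dob_p(P_d), \Dob_p^\theta(P_d)\} \leq c_p \big(\E (1-Q)^{p/2}\big)^{1/p} < c_p ,
		\]
		and both coefficients tend to $c_p$ as $d \to \infty$. Thus, for either metric, $c_p$ is the smallest rate bound of order $p$ that holds in all dimensions.
	\end{enumerate}
\end{theorem}

We turn to the proofs. Denote by $e_1,\dots,e_{d+1}$ the standard basis. Let $R_\beta$ be the rotation with $R_\beta e_1 = \cos(\beta) e_1 + \sin(\beta) e_2$ and $R_\beta e_2 = -\sin(\beta) e_1 + \cos(\beta) e_2$ that fixes the other basis vectors. It is clear from \eqref{Eq:GRW} that any orthogonal map $O$ sends $P^n(x,\cdot)$ to $P^n(Ox,\cdot)$. All Wasserstein distances between $P^n(x,\cdot)$ and $P^n(y,\cdot)$ therefore depend on $x,y$ only through $\alpha = \theta(x,y) \in [0,\pi]$. For the distances of order one, we use the position
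\begin{equation} \label{Eq:position}
	x = R_{\alpha/2}\, e_1, \qquad y = R_{-\alpha/2}\, e_1 .
\end{equation}

We need two auxiliary results. The first links the walk to the maps $S_n$.

\begin{lemma} \label{Lem:recursion}
	Let $n \geq 1$.
	\begin{enumerate}[(i)]
		\item If $x,e \in \sph^d$ and $V \sim P^n(x,\cdot)$, then $(e^\top V)^2$ has the same law as $S_n((e^\top x)^2)$.
		\item There is a nondecreasing function $k_n \colon [0,1] \to [0,\infty]$ such that
		\[
			P^n(x,\dd v) = k_n\big((x^\top v)^2\big)\, \nu(\dd v), \qquad x \in \sph^d .
		\]
	\end{enumerate}
\end{lemma}

\begin{proof}
	(i) Put $s := (e^\top x)^2$ and let $Z,\Omega$ be as in \eqref{Eq:GRW}. Then
	\[
		e^\top g_{x,Z}(\Omega) = \cos(\Omega)\, e^\top x + \sin(\Omega)\, e^\top Z = \sqrt{s + (e^\top Z)^2}\, \cos(\Omega - \omega_0),
	\]
	where the phase $\omega_0$ is a function of $Z$. Since $\Omega$ is uniform, $\cos^2(\Omega-\omega_0)$ is independent of $Z$ and distributed as $C$. The projection of $e$ onto $x^\perp$ has squared length $1-s$, so $(e^\top Z)^2$ is distributed as $(1-s)Q$. This proves the claim for $n=1$. The law obtained depends on $x$ only through $s$, so the general case follows by induction from the Markov property.

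	(ii) Use the polar coordinates $(\omega,z) \mapsto g_{x,z}(\omega)$ on $(0,\pi) \times \sph^{d-1}_x$. Under both $\nu$ and $P(x,\cdot)$, the coordinate $z$ is uniform and independent of $\omega$. Under $\nu$, the coordinate $\omega$ has a density proportional to $\sin^{d-1}(\omega)$. Under $P(x,\cdot)$ it is uniform, because $g_{x,z}(2\pi-\omega) = g_{x,-z}(\omega)$. Hence we may take for $k_1(s)$ a constant multiple of $(1-s)^{-(d-1)/2}$. By Tonelli's theorem and (i), applied with $e = v$, the density of $P^n(x,\cdot)$ at $v$ is
	\[
		\int k_1\big((v^\top v')^2\big)\, P^{n-1}(x,\dd v') = \E\, k_1\big(S_{n-1}((x^\top v)^2)\big) .
	\]
	Both $k_1$ and $S_{n-1}$ are nondecreasing, and so is $k_n(s) := \E\, k_1(S_{n-1}(s))$.
\end{proof}

The second lemma solves the transport problem for every kernel of this form. It involves the function
\begin{equation} \label{Eq:f}
	f(v) := \sgn(v_1 v_2) \min\{|v_1|,|v_2|\} = \frac{|v_1+v_2| - |v_1-v_2|}{2} .
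\end{equation}

\begin{lemma} \label{Lem:mirrors}
	Let $K(x,\dd v) = k((x^\top v)^2)\,\nu(\dd v)$ be a transition kernel, where $k \colon [0,1] \to [0,\infty]$ is nondecreasing. For $x,y$ as in \eqref{Eq:position},
	\begin{align*}
		\W_1(K(x,\cdot),K(y,\cdot)) &= 2 \int f(v)\, K(x,\dd v), \\
		\W_1^\theta(K(x,\cdot),K(y,\cdot)) &= 2 \int \arcsin(f(v))\, K(x,\dd v) .
	\end{align*}
\end{lemma}

\begin{proof}
	We treat both metrics at once. Put $F := f$ for the Euclidean distance and $F := \arcsin \circ f$ for $\theta$. Let $H := \{v \in \R^{d+1} \mid v_1 v_2 = 0\}$ be the union of the two mirrors. In the first case $|F|$ is the Euclidean distance to $H$, and in the second it is the great circle distance to $H \cap \sph^d$. So $|F|$ is $1$-Lipschitz. If $F(v)$ and $F(v')$ have opposite signs, then the segment from $v$ to $v'$ (respectively, a shortest arc) meets $H$, and its length is at least $|F(v)| + |F(v')|$. Hence $F$ is $1$-Lipschitz.

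	Define $T \colon \sph^d \to \sph^d$ by changing the sign of $v_2$ if $|v_2| \leq |v_1|$, and that of $v_1$ otherwise. Each of these two regions is invariant under the reflection used on it, so $T$ is a $\nu$-preserving involution. We have $F \circ T = -F$, and the distance from $v$ to $Tv$ is $2|F(v)|$. Also, $(x^\top Tv)^2 = (y^\top v)^2$. Thus $T$ sends $K(x,\cdot)$ to $K(y,\cdot)$, and the difference of densities
	\[
		h(v) := k\big((x^\top v)^2\big) - k\big((y^\top v)^2\big),
	\]
	which is defined $\nu$-almost everywhere, satisfies $h \circ T = -h$. By \eqref{Eq:KR}, the Wasserstein distance is at least
	\begin{equation} \label{Eq:dual_value}
		\int F h \,\dd\nu = 2 \int F(v)\, K(x,\dd v) .
	\end{equation}

	For the reverse inequality, write $h^+$ and $h^-$ for the positive and negative parts of $h$. Leave the common part of $K(x,\cdot)$ and $K(y,\cdot)$ in place and move the remainder $h^+ \nu$ by $T$. Since $h^+ \circ T = h^-$, this defines a coupling, whose cost is
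	\[
		\int 2|F|\, h^+ \,\dd\nu = \int |F|\, (h^+ + h^-) \,\dd\nu = \int |F h| \,\dd\nu .
	\]
	Finally, $(x^\top v)^2 - (y^\top v)^2 = 2 \sin(\alpha)\, v_1 v_2$ and $k$ is nondecreasing, so $Fh \geq 0$. The cost therefore equals \eqref{Eq:dual_value}.
\end{proof}

Together, the two lemmas give the exact formulas.

\begin{proof}[Proof of Theorem \ref{Thm:n_steps} (a), (b) and of Theorem \ref{Thm:main}]
	Take $x,y$ as in \eqref{Eq:position} and put $e_\pm := (e_1 \pm e_2)/\sqrt2$. By \eqref{Eq:f} and \eqref{Eq:position},
	\[
		2 f(v) = \sqrt2\, \big( |e_+^\top v| - |e_-^\top v| \big), \qquad (e_\pm^\top x)^2 = \frac{1 \pm \sin\alpha}{2} .
	\]
	Lemma \ref{Lem:recursion} (ii) allows us to apply Lemma \ref{Lem:mirrors} to $P^n$. With Lemma \ref{Lem:recursion} (i), this yields
	\[
		\W_1\big(P^n(x,\cdot),P^n(y,\cdot)\big) = \E \sqrt{2 S_n\Big(\frac{1+\sin\alpha}{2}\Big)} - \E \sqrt{2 S_n\Big(\frac{1-\sin\alpha}{2}\Big)} ,
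	\]
	which is (a) by \eqref{Eq:affine}.

	To take the supremum over $\alpha$, let $\chi(t) := \sqrt{1+t} - \sqrt{1-t}$. The ratio
	\[
		\frac{\chi(t)}{t} = \frac{2}{\sqrt{1+t} + \sqrt{1-t}}
	\]
	increases on $(0,1]$ and tends to $1$ as $t \to 0$. Hence $rt \leq \chi(rt) \leq r \chi(t)$ for $r,t \in [0,1]$. The integrand in (a) is $\sqrt{D_n}\, \chi(rt)$ with $r = M_n/D_n$ and $t = \sin\alpha$. Writing $\kappa := \E(M_n/\sqrt{D_n})$, we get
	\begin{equation} \label{Eq:sandwich}
		\kappa \sin\alpha \leq \W_1\big(P^n(x,\cdot),P^n(y,\cdot)\big) \leq \kappa\, \chi(\sin\alpha) = 2\kappa \min\Big\{\sin\frac\alpha2, \cos\frac\alpha2\Big\} .
	\end{equation}
	As $\norm{x-y} = 2\sin(\alpha/2)$, the upper bound gives $\Dob(P^n) \leq \kappa$. Letting $\alpha \to 0$ in the lower bound gives equality.

	To compare dimensions, take independent standard normal variables $G_{j,i}$, independent of the $C_j$, and realize all dimensions on one probability space by
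	\begin{equation} \label{Eq:all_dimensions}
		Q_j = \frac{G_{j,1}^2}{G_{j,1}^2 + \dots + G_{j,d}^2} .
	\end{equation}
	Almost surely, each $Q_j$ decreases strictly to $0$ as $d \to \infty$, so $M_n$ increases strictly to $\Pi_n$. The expression $s + (1-s)q$ is continuous and nondecreasing in both variables on $[0,1]^2$. By induction on $n$, it follows that $D_n$ is nonincreasing in $d$ with limit $\Pi_n$. Thus $M_n/\sqrt{D_n}$ increases strictly to $\sqrt{\Pi_n}$, whose mean is $(2/\pi)^n$. Monotone convergence completes the proof of (b).

	For $n=1$ we have $M_1 = C_1(1-Q_1)$ and $D_1 = C_1(1+Q_1)$. Theorem \ref{Thm:main} now follows from (b) and the independence of $C_1$ and $Q_1$.
\end{proof}

Part (c) amounts to showing that $D_n$ may be replaced by $\max\{\Pi_n,1/d\}$ in the formula of part (b), at the cost of a constant factor.

\begin{proof}[Proof of Theorem \ref{Thm:n_steps} (c)]
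	We begin with \eqref{Eq:stationarity}. By \eqref{Eq:sandwich}, any two of the measures $P^n(x,\cdot)$ are at distance at most $\sqrt2\,\Dob(P^n)$. Since $\mu P^n$ and $\nu = \nu P^n$ are mixtures of these measures, \eqref{Eq:KR} gives the upper bound. For orthogonal $x,y$, the distance in \eqref{Eq:sandwich} is at least $\Dob(P^n)$, and the triangle inequality gives the lower bound.

	For \eqref{Eq:two_sided}, reverse the order of the pairs $(C_1,Q_1),\dots,(C_n,Q_n)$. This preserves their joint law and leaves $M_n$ and $\Pi_n$ unchanged, so we may assume that $D_n = 2\,\phi_1 \circ \dots \circ \phi_n(1/2)$. From $C_j \max\{s,Q_j\} \leq \phi_j(s) \leq C_j (s+Q_j)$ we obtain
	\begin{equation} \label{Eq:D_bounds}
		\max\Big\{\Pi_n,\; 2 \max_{1 \leq j \leq n} \Pi_j Q_j\Big\} \leq D_n \leq \Pi_n + 2 \sum_{j=1}^n \Pi_j Q_j .
	\end{equation}
	Put $w(r) := \min\{\sqrt r, \sqrt d\, r\}$ and $m := \max\{\Pi_n, 1/d\}$, so that $w(\Pi_n) = \Pi_n/\sqrt m$. Let $\tE$ denote expectation under the probability measure $\widetilde{\mathbb{P}}$ with density $\Delta_{n,d}^{-1}\, w(\Pi_n) \prod_{j=1}^n (1-Q_j)$ relative to $\mathbb{P}$. By (b),
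	\begin{equation} \label{Eq:ratio}
		\frac{\Dob(P^n)}{\Delta_{n,d}} = \tE \sqrt{m/D_n} .
	\end{equation}
	Under $\widetilde{\mathbb{P}}$, the variables $Q_1,\dots,Q_n$ are independent of each other and of the $C_j$. They have the $\mathrm{Beta}(\frac12,\frac{d+1}{2})$ distribution, with mean $1/(d+2)$.

	We claim that
	\begin{equation} \label{Eq:moments}
		\tE\, \Pi_j \leq (3/4)^j, \qquad \tE\, \Pi_j^{-1/2} \leq (\pi/2)^j, \qquad 1 \leq j \leq n .
	\end{equation}
	Indeed, the change of measure reweights the law of $\Pi_j$ by a multiple of $w_j(r) := \E\, w(r\, C_{j+1} \cdots C_n)$. The function $w_j(r)/r$ is nonincreasing and $w_j(r)/\sqrt r$ is nondecreasing, because the same holds for $w$. We use Chebyshev's association inequality, which says that two bounded nondecreasing functions of a real random variable have nonnegative covariance. Applied to $r$ and $-w_j(r)/r$ under the size-biased law of $\Pi_j$, it gives
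	\[
		\tE\, \Pi_j = \frac{\E(\Pi_j\, w_j(\Pi_j))}{\E\, w_j(\Pi_j)} \leq \frac{\E\, \Pi_j^2}{\E\, \Pi_j} = (3/4)^j .
	\]
	Applied to $\sqrt r$ and $w_j(r)/\sqrt r$ under the original law of $\Pi_j$, it gives
	\[
		\tE\, \Pi_j^{-1/2} = \frac{\E\big(w_j(\Pi_j)/\sqrt{\Pi_j}\big)}{\E\, w_j(\Pi_j)} \leq \frac{1}{\E \sqrt{\Pi_j}} = (\pi/2)^j .
	\]

	By \eqref{Eq:D_bounds} and \eqref{Eq:moments},
	\[
		\tE (D_n/m) \leq 1 + \frac{2d}{d+2} \sum_{j=1}^n (3/4)^j \leq 7 .
	\]
	Jensen's inequality shows that \eqref{Eq:ratio} is at least $1/\sqrt7 > 1/3$.

	For $n=1$, the upper bound in \eqref{Eq:two_sided} follows from Corollary \ref{Cor:dim_indep} and $\E\, w(C) \geq \E C = 1/2$. Let $n \geq 2$ and put $\Lambda := (2d \max\{Q_1,Q_2\})^{-1/2}$. Since $\Pi_2 \leq \Pi_1 \leq 1$, the first inequality in \eqref{Eq:D_bounds} implies
	\[
		\sqrt{m/D_n} \leq \Pi_2^{-1/2} \max\{1,\Lambda\} .
	\]
	Under $\widetilde{\mathbb{P}}$, the density of $\sqrt{Q_j}$ is \eqref{Eq:density_U} with $d+2$ in place of $d$. By the inequality $\Gamma(a+\frac12) \leq \sqrt a\, \Gamma(a)$, it is bounded by $\sqrt{2(d+1)/\pi} \leq \sqrt d$. Hence $\widetilde{\mathbb{P}}(\Lambda > t) \leq 1/(2t^2)$ for $t>0$, and so $\tE \max\{1,\Lambda\} \leq 3/2$. By independence and \eqref{Eq:moments}, the ratio \eqref{Eq:ratio} is at most $\frac32 (\pi/2)^2 < 4$.
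\end{proof}

The coupling in Lemma \ref{Lem:mirrors} moves a small amount of mass over a large distance, which is too expensive when $p>1$. For Theorem \ref{Thm:other} (b) we therefore use a different one. We couple the two great circles by the rotation of \cite[Lemma 4.3]{SS}, but match their points by turning one circle onto the other about a common diameter.

\begin{lemma} \label{Lem:hinge}
	For all $x,y \in \sph^d$, there is a coupling $(X,Y)$ of $P(x,\cdot)$ and $P(y,\cdot)$ such that $\norm{X-Y}$ has the same law as $\sqrt{C(1-Q)}\, \norm{x-y}$.
\end{lemma}

\begin{proof}
	We may assume that $x = e_1$ and $y = R_\alpha e_1$ with $0 < \alpha \leq \pi$. Let $Z$ be uniform on $\sph^{d-1}_x$, so that $R_\alpha Z$ is uniform on $\sph^{d-1}_y$. Write
	\[
		Z = U e_2 + \sqrt{1-U^2}\, Z',
	\]
	where $Z'$ is a unit vector orthogonal to $e_1$ and $e_2$. Almost surely, $0<|U|<1$. The three-dimensional space $L$ with orthonormal basis $(e_1,e_2,Z')$ is invariant under $R_\alpha$. We equip it with the cross product given by this basis. Within $L$, the planes $\operatorname{span}(x,Z)$ and $\operatorname{span}(y,R_\alpha Z)$ have the unit normals
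	\[
		N := \sqrt{1-U^2}\, e_2 - U Z', \qquad N' := \sqrt{1-U^2}\, R_\alpha e_2 - U Z' .
	\]
	These satisfy $\norm{N-N'} = \sqrt{1-U^2}\, \norm{x-y}$ and $N' \neq \pm N$. Let $a := (N \times N')/\norm{N \times N'}$. With $\Omega$ independent of $Z$, set
	\[
		X := \sin(\Omega)\, a + \cos(\Omega)\, (a \times N), \qquad Y := \sin(\Omega)\, a + \cos(\Omega)\, (a \times N') .
	\]
	Given $Z$, the points $X$ and $Y$ are uniform on the unit circles of the two planes. Thus $X \sim P(x,\cdot)$ and $Y \sim P(y,\cdot)$. Since the unit vector $a$ is orthogonal to $N-N'$,
	\[
		\norm{X-Y} = |\cos\Omega|\, \norm{a \times (N-N')} = |\cos\Omega|\, \sqrt{1-U^2}\, \norm{x-y} . \qedhere
	\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:other}]
	Throughout, $V \sim P(e_1,\cdot)$. Its first two coordinates $(V_1,V_2)$ are distributed as $(\cos\Omega, U\sin\Omega)$, and $R_\beta V \sim P(R_\beta e_1,\cdot)$. The derivative of $\beta \mapsto R_\beta V$ at $0$ is $-V_2 e_1 + V_1 e_2$.

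	(a) Let $\ell(\alpha) := \W_1^\theta(P(x,\cdot),P(y,\cdot))$ for $\theta(x,y) = \alpha$. Lemma \ref{Lem:mirrors} gives
	\[
		\ell(\alpha) = 2\, \E \arcsin f(R_{\alpha/2} V), \qquad \ell(0) = 0 .
	\]
	We have $f(v) = \sgn(v_1) v_2$ where $|v_2|<|v_1|$, and $f(v) = \sgn(v_2) v_1$ where $|v_1|<|v_2|$. Almost surely $|V_1| \neq |V_2|$. As $\arcsin \circ f$ is Lipschitz, dominated convergence shows that $\ell$ has the right derivative
	\[
		\ell'(0) = \E\bigg( \frac{|V_1|}{\sqrt{1-V_2^2}}\, \mathbf{1}_{\{|V_2|<|V_1|\}} - \frac{|V_2|}{\sqrt{1-V_1^2}}\, \mathbf{1}_{\{|V_1|<|V_2|\}} \bigg) .
	\]
	Condition on $|U| = u \in (0,1)$ and put $\omega_* := \pi/2 - \arctan u$. The conditional expectation is
	\[
		\frac2\pi \bigg( \int_0^{\omega_*} \frac{\cos\omega}{\sqrt{1-u^2\sin^2\omega}} \,\dd\omega - \int_{\omega_*}^{\pi/2} u \,\dd\omega \bigg)
		= \frac2\pi \Big( \frac{\arctan u}{u} - u \arctan u \Big),
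	\]
	because $\arcsin(u \sin\omega_*) = \arcsin(u/\sqrt{1+u^2}) = \arctan u$.

	As in \cite[Proposition 19]{Oll}, dividing a shortest arc into $j$ equal pieces gives $\ell(\alpha) \leq j\,\ell(\alpha/j)$. Letting $j \to \infty$, we find $\ell(\alpha) \leq \alpha\, \ell'(0)$. Hence $\Dob_1^\theta(P) = \ell'(0)$, which is the stated formula. The function $(1-u^2)\arctan(u)/u$ is strictly decreasing on $(0,1)$ and tends to $1$ at $0$. The monotonicity in $d$ and the limit thus follow from \eqref{Eq:all_dimensions}.

	(b) The bound on $\Dob_p(P)$ is immediate from Lemma \ref{Lem:hinge}. If $\norm{X-Y} = r\norm{x-y}$ with $r \in [0,1]$, then $\theta(X,Y) \leq r\,\theta(x,y)$, since $\arcsin$ is convex on $[0,1]$ and vanishes at $0$. So the same bound holds for $\Dob_p^\theta(P)$.

	For $p=1$ the limits have already been proved. Let $p>1$ and $p' := p/(p-1)$, and put
	\[
		\rho_d := \min\{\Dob_p(P_d), \Dob_p^\theta(P_d)\} \leq 1 .
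	\]
	We must show that $\liminf_{d} \rho_d \geq c_p$. To do so, we pass from contraction to a gradient estimate, as in the easy direction of Kuwada's duality \cite{Kuw}. For $0<\alpha<1$, there is a coupling $(V,Y)$ of $P(e_1,\cdot)$ and $P(R_\alpha e_1,\cdot)$ with $(\E\norm{V-Y}^p)^{1/p} \leq \rho_d\, \alpha$. Since $\norm{V-Y} \leq 2$, it satisfies
	\[
		\E\norm{V-Y}^2 \leq 2 \alpha^{\min\{p,2\}} = o(\alpha), \qquad \alpha \to 0 .
	\]
	Let $\psi$ be a polynomial and define $F(v) := v_2\, \psi(v_1)$ on $\R^{d+1}$. Taylor's formula on the unit ball and Hölder's inequality give
	\[
		\E\big(F(R_\alpha V) - F(V)\big) = \E\big(F(Y) - F(V)\big) \leq \rho_d\, \alpha\, \big(\E\norm{\nabla F(V)}^{p'}\big)^{1/p'} + o(\alpha) .
	\]
	Dividing by $\alpha$ and letting $\alpha \to 0$, we obtain
	\[
		\E\big( V_1 \psi(V_1) - V_2^2\, \psi'(V_1) \big) \leq \rho_d\, \Big( \E \big( \psi(V_1)^2 + V_2^2\, \psi'(V_1)^2 \big)^{p'/2} \Big)^{1/p'} .
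	\]
	The law of $V_1$ does not depend on $d$, while $|V_2| \leq 1$ and $\E V_2^2 = 1/(2d)$. Letting $d \to \infty$ therefore yields
	\[
		\E\big( \cos(\Omega)\, \psi(\cos\Omega) \big) \leq \big( \E |\psi(\cos\Omega)|^{p'} \big)^{1/p'} \liminf_{d \to \infty} \rho_d .
	\]
	Now let $\psi$ converge uniformly on $[-1,1]$ to $t \mapsto \sgn(t)|t|^{p-1}$. This gives $c_p^p \leq c_p^{p-1} \liminf_d \rho_d$, as required.
\end{proof}

\section{Discussion} \label{Sec:discussion}

We close with three comments. First, the bound \eqref{Eq:old_bound} and the true rate \eqref{Eq:rate} approach $2/\pi$ from opposite sides. The bound of \cite{SS} is thus asymptotically sharp, but it is too large in every finite dimension, and by a factor of almost three at $d=2$. Of the two alternatives in the conjecture, the correct one is that the rate increases with $d$, and this remains true for any number of steps.

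Second, high dimensions and long times lead to different rates. For fixed $n$, the coefficient $\Dob(P_d^n)$ tends to $(2/\pi)^n$. For fixed $d$, put $\lambda_d := (d-1)/(2d)$. Inserting
\[
	\sqrt d\, r (1-dr) \leq \min\{\sqrt r, \sqrt d\, r\} \leq \sqrt d\, r
\]
into \eqref{Eq:two_sided} gives
\[
	\tfrac13 \big(1 - d\,(3/4)^n\big) \sqrt d\, \lambda_d^n \leq \Dob(P_d^n) \leq 4 \sqrt d\, \lambda_d^n .
\]
After a number of steps of order $\log d$, the coefficient is therefore of order $\sqrt d\, \lambda_d^n$. Applying \eqref{Eq:gap} to $P_d^n$ and taking $n$-th roots shows that $\gap_\nu(P_d) \geq 1-\lambda_d > 1/2$, compared with the bound $1/8$ used in \cite{RS}. The gap in fact equals $1-\lambda_d$, because Lemma \ref{Lem:recursion} (i) makes $v_1^2 - 1/(d+1)$ an eigenfunction with eigenvalue $\lambda_d$. The spectrum of $P_d$ is also accessible through classical spherical harmonics, and we claim no novelty for the value of the gap. What our results add is that the gap does not describe Wasserstein convergence uniformly in the dimension: by \eqref{Eq:stationarity} and Theorem \ref{Thm:n_steps} (b), an estimate $\W_1(\mu P_d^n,\nu) \leq A \rho^n$ with $A$ and $\rho$ independent of $\mu$, $n$ and $d$ is possible exactly when $\rho \geq 2/\pi$.

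Third, for $p>1$ we have determined the supremum of $\Dob_p(P_d)$ over all dimensions, but not its value in a fixed dimension. We do not know whether it is increasing in $d$ for every $p$.

\end{document}
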